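\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\rJ}{r_{\mathrm{J}}}
\newcommand{\rTS}{r_{\mathrm{TS}}}
\newcommand{\rD}{r_{\mathrm{dig}}}

\begin{document}

\title{Source Broadcasting without Successive Refinability: The Exact Worst-Case Loss of Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is sent over a broadcast channel to $T$ receivers with different distortion targets. Mendlovic and Feder showed that if the source is successively refinable, separation reduces the rate by a factor of at most $1+\ln\rho$ for every $T$, where $\rho$ is the ratio of the largest to the smallest rate-distortion value. We remove the refinability assumption and determine the worst-case loss exactly. For finite-alphabet memoryless sources and channels, with a distortion measure common to all receivers, the supremum of the loss over all $T$ is $\min_{j\in\mathbb{N}} j\rho^{1/j}\sim e\ln\rho$. Over degraded channels it is $\min\{\rho,2+\ln\rho\}$. Both values follow from exact worst-case formulas for any list of distinct rate-distortion values, specified up to a common scale. Time-sharing achieves the upper bounds. The matching lower bounds come from explicit examples with large alphabets, and apply to every scheme whose reconstructions are, with high probability, functions of the source. The general upper bound extends to independent sources in memoryless networks.
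\end{abstract}

\section{Introduction}

\subsection{Background}
\label{subsec:background}

We first fix the model and recall the two coding theorems from which separated schemes are built. Alphabets are finite, except for the channel of Section~\ref{sec:awgn}, and $\log$ has base $2$. Boldface denotes a block of symbols, and $W_t^T$ stands for $(W_t,\ldots,W_T)$.

A memoryless source $S$ with distortion measure $d(s,\hat s)\in[0,\infty)$ is sent over a memoryless broadcast channel with input $X$ and outputs $Y_1,\ldots,Y_T$. The receivers have targets $D_1\le\cdots\le D_T$. Let $R(D)$ be the rate-distortion function, which is convex, nonincreasing and continuous on its domain, and let $R_t=R(D_t)$. We assume $R_T>0$. We call $R_1^T$ the \emph{profile} and $\rho=R_1/R_T$ the \emph{span}.

The point-to-point capacity of receiver $t$ is $C_t$. The channel is \emph{degraded} if its marginals are consistent with a Markov chain $X-Y_1-\cdots-Y_T$. Taking this order to agree with that of the targets is harmless: a receiver with both a better channel and a looser target than another can imitate it, and may be removed.

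A code maps $k$ source symbols $\bS$ to $n$ channel inputs $\bX$, and receiver $t$ maps $\bY_t$ to a reconstruction $\hat\bS_t$. A rate $r$ is \emph{achievable} if a sequence of codes with $k\to\infty$ has $\liminf k/n\ge r$ and $\limsup\E d(\bS,\hat\bS_t)\le D_t$ for all $t$, where $d$ is averaged over the block. The largest achievable rate is $\rJ$; the maximum exists by a diagonal argument. We assume $\rJ>0$. Two smaller classes of codes will be used.
\begin{itemize}
\item \emph{Time-sharing codes}, with optimal rate $\rTS$. The source is compressed into layers $W_1^T$. Layer $t$ is sent in its own time slot, with a channel code that receivers $1,\ldots,t$ decode reliably. Receiver $t$ reconstructs from $W_t^T$.
\item \emph{Digital codes}, with optimal rate $\rD$. For some functions $\phi_t$, $\Pr\{\hat\bS_t\ne\phi_t(\bS)\}\to0$ for all $t$. This is the common reconstruction requirement of Steinberg \cite{Steinberg}.
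\end{itemize}
A scheme that compresses the source into messages, delivers each message reliably to some set of receivers, and reconstructs from the delivered messages is digital. Thus the optimal rate of separation lies between $\rTS$ and $\rD$, whichever message sets and channel codes are allowed. The \emph{loss} is $\rJ$ divided by this rate. We prove all upper bounds on the loss for $\rJ/\rTS$ and all lower bounds for $\rJ/\rD$.

Call $L_1\ge\cdots\ge L_T\ge L_{T+1}=0$ \emph{admissible} if some joint law of $(S,\hat S_1^T)$ satisfies
\[
\E d(S,\hat S_t)\le D_t,\qquad I(S;\hat S_t^T)\le L_t\qquad\text{for all }t.
\]
By the successive refinement theorem \cite{Rimoldi,Effros}, layers of rates $L_t-L_{t+1}$ then meet the targets, up to an arbitrarily small excess in rates and distortions. The source is \emph{successively refinable} at the given targets if $R_1^T$ is admissible. Not every source has this property \cite{EC}.

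By the compound channel theorem \cite{BBT}, a common message can be sent to a set $B$ of receivers, with vanishing maximal error probability, at any rate below $\max_{p_X}\min_{t\in B}I(X;Y_t)$.

\subsection{Contribution}

Mendlovic and Feder \cite{MF} proved that for a successively refinable source
\begin{equation}
\label{eq:MF}
\frac{\rJ}{\rTS}\le T-\sum_{t=1}^{T-1}\frac{R_{t+1}}{R_t}\le1+\ln\rho ,
\end{equation}
whether or not the channel is degraded. For other sources their bound is $T$. This leaves open whether the loss stays bounded when a general source is sent to many receivers, and if so, by what.

We show that the loss is bounded in terms of $\rho$ alone for every source in the above model, and we find the best possible bound. Given a profile of distinct values, up to a common scale, the worst-case loss is exactly
\begin{equation}
\label{eq:G}
G(R_1^T)=\min_{\Pi}\sum_{[a,b]\in\Pi}\frac{R_a}{R_b},
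\end{equation}
where $\Pi$ ranges over the partitions of $\{1,\ldots,T\}$ into intervals. A second formula gives the exact worst case over degraded channels. Table~\ref{tab:summary} lists the consequences in terms of the span.

\begin{table}[t]
\centering
\caption{Loss of separation at span $\rho>1$. The first row is an upper bound. The other two are exact suprema over all sources.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & $T=2$ & all $T$\\
\hline
Refinable source \cite{MF} & $2-\frac1\rho$ & $1+\ln\rho$\\
Degraded channel & $\min\{\rho,2-\frac1{1+\rho}\}$ & $\min\{\rho,2+\ln\rho\}$\\
Arbitrary channel & $\min\{\rho,2\}$ & $\min_{j\in\mathbb{N}}j\rho^{1/j}$\\
\hline
\end{tabular}
\end{table}

The two kinds of structure can thus replace each other. If the source is refinable or the channel is degraded, the loss is at most $2+\ln\rho$. If neither holds, the worst case grows $e$ times as fast.

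The upper bounds are elementary, and most of the work is in the lower bounds. These need a source whose descriptions cannot be reused from one quality level to the next. They also need a channel that carries such descriptions uncoded, yet on which no digital code does much better than time-sharing. We build both from polynomial evaluations over a finite field.

\subsection*{Existing Work}

The closest work is \cite{MF}, from which we take the time-sharing scheme and the compound channel argument. Other approximate separation theorems restrict the source or the distortion measure, and express the loss in distortion or in extra bits per source symbol. Tian, Diggavi and Shamai \cite{TDS} treat a Gaussian source over a broadcast channel, and Avestimehr, Caire and Tse \cite{ACT} treat Gaussian sources over networks. Tian, Chen, Diggavi and Shamai \cite{TCDS} treat difference distortion measures over networks, and prove exact separation when each independent source has one destination. Our bounds concern the rate and leave the distortions unchanged.

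General outer bounds for source broadcasting were given by Khezeli and Chen \cite{KC} and by Yu, Li and Li \cite{YLL}. Lemma~\ref{lem:degraded} below is a special case of the degraded outer bound of \cite{YLL}.

Several other ingredients are borrowed. Grouping receivers with similar demands is suggested in \cite{ACT}, and the constant $e$ is familiar from geometric grouping in online algorithms \cite{doubling}. Using a joint code as a virtual channel comes from \cite{ACT,TCDS}. Lemma~\ref{lem:hash} is a Shannon-entropy relative of the leftover hash lemma \cite{ILL}, and Lemma~\ref{lem:channel} uses the telescoping form of the sum identity of \cite{CK}.

\subsection*{Paper outline}

Section~\ref{sec:bounds} proves the upper bounds, and Section~\ref{sec:tight} proves that they are exact. Section~\ref{sec:discussion} evaluates them in terms of the span and considers other settings. Section~\ref{sec:awgn} treats the AWGN channel, and Section~\ref{sec:future} concludes.

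\section{Multiplicative Rate Bounds}
\label{sec:bounds}

\subsection{A Bound for Arbitrary Sources}

Suppose that $T=2$ and that the coarse description is of no help in forming the fine one. We can send two unrelated descriptions, at a loss of at most $2$. We can also send the fine description to both receivers, at a loss of at most $R_1/R_2$. With more receivers, the same choice is made group by group. The first inequality below includes (\ref{eq:MF}) as the case $L_1^T=R_1^T$.

\begin{theorem}
\label{thm:general}
For every source and broadcast channel in the model of Section~\ref{subsec:background},
\begin{equation}
\label{eq:general}
\frac{\rJ}{\rTS}\le\inf_{L_1^T}\sum_{t=1}^T\frac{L_t-L_{t+1}}{R_t}\le G(R_1^T)\le\min_{j\in\mathbb{N}}j\rho^{1/j},
\end{equation}
where the infimum is over admissible $L_1^T$.
\end{theorem}

\begin{proof}
Take a code with distortions $\delta_1^T$, and let $X$ have its time-averaged input distribution. For each receiver $s$,
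\[
kR(\delta_s)\le I(\bS;\bY_s)\le nI(X;Y_s).
\]
Letting the codes approach the rate $\rJ$ gives
\[
\max_{p_X}\min_{s\le t}I(X;Y_s)\ge\rJ R_t .
\]
Hence layer $t$ can be delivered to receivers $1,\ldots,t$ with arbitrarily close to $(L_t-L_{t+1})/(\rJ R_t)$ channel uses per source symbol. Summing over $t$ proves the first inequality.

Fix a partition $\Pi$. Give all receivers of $[a,b]\in\Pi$ the same reconstruction variable, one that attains $R(D_a)$. Make the variables of different intervals conditionally independent given $S$. Then
\[
L_t=\sum_{[a,b]\in\Pi:\ b\ge t}R_a
\]
is admissible. Its only nonzero layers are those at the right endpoints $b$, with rates $R_a$. This proves the second inequality.

For the third, cut $[R_T,R_1]$ into $j$ ranges, each with endpoint ratio $\rho^{1/j}$, and group the receivers by the range containing $R_t$. There are at most $j$ groups, and each contributes at most $\rho^{1/j}$ to (\ref{eq:G}).
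\end{proof}

\subsection{A Refined Bound for Degraded Channels}

Over a degraded channel, a good receiver can simulate the outputs of all worse ones. A joint code therefore exhibits a layered description of the source, even when the source is not refinable.

\begin{lemma}[see \cite{YLL}]
\label{lem:degraded}
If the channel is degraded and $r>0$ is achievable, then $(C_1/r,\ldots,C_T/r)$ is admissible.
\end{lemma}

\begin{proof}
Distortions depend only on the channel marginals, so assume physical degradation. Let $Q$ be an independent, uniformly chosen position in the source block. Since the source is memoryless,
\begin{align*}
kI(S_Q;\hat S_{t,Q},\ldots,\hat S_{T,Q})&\le I(\bS;\hat\bS_t^T)\\
&\le I(\bX;\bY_t)\le nC_t .
\end{align*}
Along a sequence of codes achieving $r$, take a limit point of the law of $(S_Q,\hat S_{1,Q},\ldots,\hat S_{T,Q})$.
\end{proof}

A group of receivers now has two options: a description of its own, or the next stage of this layered description. To record the choice, define a \emph{marked partition} to be a partition of $\{1,\ldots,T\}$ into intervals, some of which are marked. Say that $c_1^T$ \emph{dominates} the profile if it is nonincreasing and $c_t\ge R_t$ for all $t$. The \emph{cost} of a marked partition is
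\begin{equation}
\label{eq:cost}
\sum_{[a,b]\text{ unmarked}}\frac{R_a}{c_b}+\sum_{[a,b]\text{ marked}}\frac{c_a-c_{a^+}}{c_b}.
\end{equation}
Here $a^+$ is the left endpoint of the next marked interval to the right, and $c_{a^+}=0$ if there is none. Let $F(R_1^T,c_1^T)$ be the least cost of a marked partition.

\begin{theorem}
\label{thm:degraded}
Suppose that the channel is degraded, and let $c_t=C_t/\rJ$. Then $c_1^T$ dominates the profile, and
\begin{equation}
\label{eq:degraded}
\frac{\rJ}{\rTS}\le F(R_1^T,c_1^T)\le\min\{\rho,\,2+\ln\rho\}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:capacity}
\frac{\rJ}{\rTS}\le T-\sum_{t=1}^{T-1}\frac{C_{t+1}}{C_t}\le1+\ln\frac{C_1}{C_T}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:degraded}, $c_1^T$ is admissible, and so it dominates the profile. Fix a marked partition. For each unmarked $[a,b]$, put in layer $b$ an ordinary description of rate $R_a$ and distortion $D_a$.

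Admissibility is preserved when receivers are deleted. Hence there is a successive refinement code for the targets $D_a$, where $a$ runs over the left endpoints of the marked intervals, with cumulative rates $c_a$. For each marked $[a,b]$, put its stage of rate $c_a-c_{a^+}$ in layer $b$.

A receiver $t\in[a,b]$ gets all layers from $b$ onward, so it attains $D_a\le D_t$. By degradedness, layer $b$ can be sent to receivers $1,\ldots,b$ at any rate below $C_b=\rJ c_b$. The number of channel uses per source symbol can therefore be made arbitrarily close to the cost divided by $\rJ$. This proves the first inequality in (\ref{eq:degraded}).

A single unmarked interval costs $R_1/c_T\le\rho$. Next let $\tau$ be the largest index with $c_\tau\ge R_1$. The unmarked interval $[1,\tau]$ costs at most $1$. If $\tau<T$, make the remaining receivers marked singletons. Since $1-x\le\ln(1/x)$, their total cost is
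\[
1+\sum_{t=\tau+1}^{T-1}\Big(1-\frac{c_{t+1}}{c_t}\Big)\le1+\ln\frac{c_{\tau+1}}{c_T}\le1+\ln\rho .
\]
This completes (\ref{eq:degraded}). Making every receiver a marked singleton gives (\ref{eq:capacity}).
\end{proof}

Thus the capacity form of the bound of \cite{MF} holds unchanged for non-refinable sources over degraded channels. The rate-distortion form does not, as we show next.

\section{Tightness}
\label{sec:tight}

\begin{theorem}
\label{thm:tight}
Let $T\ge2$, $R_1>\cdots>R_T>0$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] There are a source, a distortion measure, targets and a broadcast channel, with profile $\mu R_1^T$ for some $\mu>0$, such that $\rJ/\rD\ge G(R_1^T)-\epsilon$.
\item[(b)] For every $c_1^T$ dominating $R_1^T$, there is such an instance with a physically degraded channel and $\rJ/\rD\ge F(R_1^T,c_1^T)-\epsilon$.
\end{enumerate}
Consequently, among instances with profile proportional to $R_1^T$, the supremum of the loss is $G(R_1^T)$. Among those with a degraded channel it is $\sup F(R_1^T,c_1^T)$, taken over dominating $c_1^T$.
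\end{theorem}

The last two assertions follow from (a), (b) and Theorems~\ref{thm:general} and~\ref{thm:degraded}, since $G$ and $F$ are unchanged when all their arguments are scaled together. We prove (a) and (b) at the same time. In case (a), set $c_t=R_t$.

\subsection{The Construction}

Let $m$ be a large integer, and put
\[
v_t=\lceil mR_t\rceil,\qquad u_t=\lceil mc_t\rceil\ge v_t,\qquad q=u_1 .
\]
Identify the field $\mathbb{F}$ of order $2^q$ with $\{0,1\}^q$ by an $\mathbb{F}_2$-linear bijection, and write $[z]_u$ for the first $u$ bits of $z$. Choose disjoint sets $A_0,\ldots,A_T\subset\mathbb{F}\setminus\{0\}$ of a common size, at least $2^q/(2T+2)$.

Let $\mathcal{P}$ be the set of polynomials over $\mathbb{F}$ with degree at most $T+1$ and zero constant term. The \emph{source} $S$ is uniform on $\mathcal{P}$. By interpolation, its values at any $T+1$ distinct nonzero points are independent and uniform.

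The \emph{channel} has input $X\in\mathcal{P}$ and outputs
\[
Y_t=\big(\alpha_t,[X(\alpha_t)]_{u_t}\big).
\]
The points are drawn afresh at each use, independently of the input. In case (a) they are independent, with $\alpha_t$ uniform on $A_t$. In case (b), $\alpha_1=\cdots=\alpha_T$ is uniform on $A_0$, so the channel is physically degraded.

A reconstruction symbol is a \emph{claim} $(\ell,\alpha,y)$, with \emph{level} $\ell\in\{1,\ldots,T\}$, a point $\alpha$ and a bit string $y$. There are two kinds:
\begin{itemize}
\item \emph{private} claims, with $\alpha\in A_\ell$ and $y$ of length $v_\ell$;
\item in case (b) only, \emph{shared} claims, with $\alpha\in A_0$ and $y$ of length $u_\ell$.
\end{itemize}
A claim is \emph{true} for $s$ if $y$ is a prefix of $s(\alpha)$. Its distortion is $m^\ell$ if it is true, and $m^{T+1}$ otherwise.

Under uncoded transmission $X=S$, receiver $t$ can output the true claim $(t,Y_t)$. Hence
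\begin{equation}
\label{eq:uncoded}
\rJ\ge1\quad\text{whenever }D_t\ge m^t\text{ for all }t .
\end{equation}

\subsection{The Source Side}

For a source symbol and a list of claims, define the \emph{weight} as follows. For each $j\in\{0,\ldots,T\}$, take the length of the longest string in a true claim whose point lies in $A_j$, or $0$ if there is no such claim. The weight is the sum of these $T+1$ lengths. Deleting claims cannot increase it.

\begin{lemma}
\label{lem:source}
Let $Z$ be a list of at most $T$ claims, jointly distributed with $S$, and let $V$ be its weight. Then $I(S;Z)\ge\E V-T$.
\end{lemma}

\begin{proof}
Let $E$ list the truth values of the claims, so that $H(E|Z)\le T$. The pair $(Z,E)$ determines $V$, and fixes $V$ bits of the values of $S$ at no more than $T+1$ distinct nonzero points. It therefore confines $S$ to a set of size $|\mathcal{P}|2^{-V}$. Thus $I(S;Z,E)\ge\E V$, and the lemma follows.
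\end{proof}

We now choose the targets. Let $R^{(m)}(\cdot)$ be the rate-distortion function of this source. Call a claim \emph{$t$-good} if it is true and has level at most $t$. Any other claim has distortion at least $m^{t+1}$.

If $\E d\le m^t$, the claim is $t$-good with probability at least $1-1/m$, and then its weight is at least $mR_t$. By Lemma~\ref{lem:source},
\begin{equation}
\label{eq:RDlow}
R^{(m)}(m^t)\ge mR_t-R_t-T .
\end{equation}
The true private claim at a fixed point of $A_\ell$ has entropy $v_\ell$, so $R^{(m)}(m^\ell)\le v_\ell$. Also $R^{(m)}(m^{T+1})=0$. Apply convexity at $m^t$ and $m^{t+1}$, with weight $m^{-1/2}$ on the latter. With $R_{T+1}=0$, this gives
\begin{equation}
\label{eq:RDup}
R^{(m)}(2m^{t+1/2})\le mR_t-\sqrt m\,(R_t-R_{t+1})+1 .
\end{equation}
Let $\mu=m-m^{1/4}$. For large $m$, the number $\mu R_t$ lies between the right sides of (\ref{eq:RDup}) and (\ref{eq:RDlow}). By continuity there are targets with
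\begin{equation}
\label{eq:targets}
m^t\le D_t\le2m^{t+1/2},\qquad R^{(m)}(D_t)=\mu R_t .
\end{equation}
These targets give the required profile, and (\ref{eq:uncoded}) applies to them.

\subsection{The Channel Side}

The next lemma shows that, up to a constant, the entropy of an output depends only on its length, and not on the set from which its point is drawn. Put $\gamma=\log(1+2(T+1)^2)$.

\begin{lemma}
\label{lem:hash}
Let $X$ have any law $p$ on $\mathcal{P}$, and put $\imath(x)=-\log p(x)$. Let $\alpha$ be independent of $X$ and uniform on one of the sets $A_j$. Then for $1\le u\le q$,
\[
-\gamma\le H\big([X(\alpha)]_u\,\big|\,\alpha\big)-\E\min\{\imath(X),u\}\le1 .
\]
\end{lemma}

\begin{proof}
For a fixed point $\alpha$, let $p_\alpha$ be the law of $[X(\alpha)]_u$. Then $p_\alpha([x(\alpha)]_u)\ge p(x)$. Entropy is at most the cross-entropy with the distribution $\frac12(p_\alpha+2^{-u})$, so
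\begin{align*}
H(p_\alpha)&\le1-\E\log\big(p(X)+2^{-u}\big)\\
&\le1+\E\min\{\imath(X),u\}.
\end{align*}
This gives the upper bound.

If $x\ne x'$, the polynomial $x-x'$ is nonconstant, so it takes each value at most $T+1$ times. Exactly $2^{q-u}$ field elements begin with $u$ zeros. Therefore
\begin{align*}
\Pr\{[x(\alpha)]_u=[x'(\alpha)]_u\}&\le(T+1)2^{q-u}/|A_j|\\
&\le2(T+1)^22^{-u}.
\end{align*}
It follows that for each $x$,
\begin{align*}
\E_\alpha\,p_\alpha([x(\alpha)]_u)&\le p(x)+2(T+1)^22^{-u}\\
&\le2^{\gamma-\min\{\imath(x),u\}}.
\end{align*}
The conditional entropy equals $\E_X\E_\alpha[-\log p_\alpha([X(\alpha)]_u)]$. Jensen's inequality in $\alpha$ gives the lower bound.
\end{proof}

We deduce that time-sharing is nearly optimal on this channel, even for dependent messages.

\begin{lemma}
\label{lem:channel}
Let $M_1^T$ be finite-valued random variables and $\bX$ an input block of length $n$, jointly independent of the points drawn by the channel. Then
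\[
\sum_{t=1}^T\frac{I(M_t;\bY_t|M_{t+1}^T)}{u_t}\le n\Big(1+\frac{T(\gamma+1)}{u_T}\Big).
\]
\end{lemma}

\begin{proof}
Let $\sigma=\log|A_0|$. For any function $U$ of $M_1^T$, put
\[
\Psi_t(U)=H(\bY_t|U)-n\sigma .
\]
This is the entropy of the received bit strings given $U$ and the received points, so $0\le\Psi_t(U)\le nu_t$. We claim that for $t<T$,
\begin{equation}
\label{eq:compare}
\frac{\Psi_t(U)}{u_t}\le\frac{\Psi_{t+1}(U)}{u_{t+1}}+\frac{n(\gamma+1)}{u_T}.
\end{equation}

Write $B_i$ and $B_i'$ for the outputs of receivers $t$ and $t+1$ at time $i$. Define
\begin{gather*}
U_i=(U,B_1,\ldots,B_{i-1},B'_{i+1},\ldots,B'_n),\\
h_i=H(B_i|U_i)-\sigma,\qquad h_i'=H(B_i'|U_i)-\sigma .
\end{gather*}
Since $h_i-h_i'=H(B_i,U_i)-H(B_i',U_i)$, these differences telescope:
\begin{equation}
\label{eq:telescope}
\sum_{i=1}^n(h_i-h_i')=\Psi_t(U)-\Psi_{t+1}(U).
\end{equation}
The points drawn at time $i$ are independent of $(U_i,X_i)$, so Lemma~\ref{lem:hash} applies conditionally on each value of $U_i$. Let $\lambda=u_t/u_{t+1}\ge1$. For $z\ge0$ we have $\min\{z,u_t\}\le\lambda\min\{z,u_{t+1}\}$, and hence
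\[
h_i\le\lambda(h_i'+\gamma)+1\le\lambda h_i'+\lambda(\gamma+1).
\]
Dropping $B_1,\ldots,B_{i-1}$ from the conditioning and using the chain rule gives $\sum_ih_i'\le\Psi_{t+1}(U)$. Substituting in (\ref{eq:telescope}),
\[
\Psi_t(U)-\Psi_{t+1}(U)\le(\lambda-1)\Psi_{t+1}(U)+n\lambda(\gamma+1).
\]
Rearranging and dividing by $u_t=\lambda u_{t+1}$ proves (\ref{eq:compare}).

Now $I(M_t;\bY_t|M_{t+1}^T)=\Psi_t(M_{t+1}^T)-\Psi_t(M_t^T)$. The sum in the lemma therefore equals
\begin{multline*}
\frac{\Psi_T(\emptyset)}{u_T}-\frac{\Psi_1(M_1^T)}{u_1}\\
+\sum_{t=1}^{T-1}\Big(\frac{\Psi_t(M_{t+1}^T)}{u_t}-\frac{\Psi_{t+1}(M_{t+1}^T)}{u_{t+1}}\Big).
\end{multline*}
The first two terms total at most $n$, and (\ref{eq:compare}) bounds each of the others.
\end{proof}

\subsection{The Loss of Digital Codes}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Fix a large $m$ and the targets (\ref{eq:targets}). Consider a sequence of digital codes achieving a rate $r>0$, and let $M_t=\phi_t(\bS)$, a block of $k$ claims. Below, $o(\cdot)$ refers to $k\to\infty$ with $m$ fixed. Since $d$ is bounded, $\E d(\bS,M_t)\le D_t+o(1)$. By Fano's inequality, $H(M_t|\bY_t)=o(k)$, so Lemma~\ref{lem:channel} yields
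\begin{equation}
\label{eq:upper}
\sum_{t=1}^T\frac{H(M_t|M_{t+1}^T)}{u_t}\le n\Big(1+\frac{T(\gamma+1)}{u_T}\Big)+o(k).
\end{equation}

Put $\omega_1=1/u_1$ and $\omega_t=1/u_t-1/u_{t-1}$ for $t>1$. These numbers are nonnegative and sum to $1/u_T$. Summation by parts turns the left side of (\ref{eq:upper}) into $\sum_t\omega_tH(M_t^T)$.

Let $Q$ be an independent uniform position in the source block, and let $V_t$ be the weight of the list $(M_{t,Q},\ldots,M_{T,Q})$ for the symbol $S_Q$. The source is memoryless, so by Lemma~\ref{lem:source},
\[
H(M_t^T)\ge kI(S_Q;M_{t,Q},\ldots,M_{T,Q})\ge k(\E V_t-T).
\]
Consequently,
\begin{equation}
\label{eq:lower}
\sum_{t=1}^T\frac{H(M_t|M_{t+1}^T)}{u_t}\ge k\Big(\E\sum_{t=1}^T\omega_tV_t-\frac{T}{u_T}\Big).
\end{equation}

Let $\mathcal{E}$ be the event that $M_{t,Q}$ is $t$-good for every $t$. By (\ref{eq:targets}), Markov's inequality and the union bound,
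\[
\Pr(\mathcal{E})\ge1-2Tm^{-1/2}-o(1).
\]
On $\mathcal{E}$ we build a marked partition from right to left. Start with $b=T$. Select the claim of receiver $b$, and let $a\le b$ be its level. Form the interval $[a,b]$, and mark it if the claim is shared. If $a>1$, repeat with $b=a-1$.

Let $V_t'\le V_t$ be the weight of the selected claims of receivers $b\ge t$, with $V'_{T+1}=0$. The increment $V_t'-V_{t+1}'$ is zero unless $t$ is the right endpoint of an interval $[a,b]$. In that case there are two possibilities.
\begin{itemize}
\item The claim is private. Its point lies in $A_a$, which no other selected claim uses, because the selected levels are distinct. The increment is $v_a$.
\item The claim is shared. The longest shared claim selected earlier has length $u_{a^+}\le u_a$, with $u_{a^+}=0$ if there is none. The increment is $u_a-u_{a^+}$.
\end{itemize}
Therefore, on $\mathcal{E}$,
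\[
\sum_t\omega_tV_t\ge\sum_t\omega_tV_t'=\sum_t\frac{V_t'-V_{t+1}'}{u_t}.
\]
The last sum is the cost (\ref{eq:cost}) of the marked partition, with $(v_1^T,u_1^T)$ in place of $(R_1^T,c_1^T)$. In case (a) no interval is marked and $u_1^T=v_1^T$, so the sum is at least $F_m=G(v_1^T)$. In case (b) it is at least $F_m=F(v_1^T,u_1^T)$.

Outside $\mathcal{E}$ we use $V_t\ge0$. Combining (\ref{eq:upper}) with (\ref{eq:lower}) and letting $k\to\infty$ bounds $1/r$ from below. Together with (\ref{eq:uncoded}), this gives
\[
\frac{\rJ}{\rD}\ge\frac1{\rD}\ge\frac{(1-2Tm^{-1/2})F_m-T/u_T}{1+T(\gamma+1)/u_T}.
\]
Finally let $m\to\infty$. Then $u_T\to\infty$, while $\gamma$ is fixed. By continuity and scale invariance, $F_m$ tends to $G(R_1^T)$ in case (a) and to $F(R_1^T,c_1^T)$ in case (b).
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Span of Rates}

\begin{cor}
\label{cor:span}
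Fix $\rho>1$. Over all numbers of receivers and all instances of span $\rho$ in the model of Section~\ref{subsec:background}, the supremum of the loss is $\min_{j\in\mathbb{N}}j\rho^{1/j}$. This value lies between $e\ln\rho$ and $e\lceil\ln\rho\rceil$. Over degraded channels the supremum is $\min\{\rho,2+\ln\rho\}$.
\end{cor}

\begin{proof}
The upper bounds are Theorems~\ref{thm:general} and~\ref{thm:degraded}. The estimates on the minimum follow from $e^x\ge ex$ and from the choice $j=\lceil\ln\rho\rceil$.

For arbitrary channels take $R_t=\theta^{T-t}$ with $\theta^{T-1}=\rho$. In a partition into $j$ intervals, the ratios $R_a/R_b$ have product $\rho\theta^{-(j-1)}$. By the arithmetic-geometric mean inequality, their sum is at least $j\rho^{1/j}/\theta$. Apply Theorem~\ref{thm:tight}(a) and let $T\to\infty$, so that $\theta\to1$.

For degraded channels take $c_t=\theta^{T-t}$ with $\theta^{T-1}=e\rho$, and $R_t=\min\{c_t,\rho\}$. Consider any marked partition, and call an interval \emph{full} if it is unmarked and $R_a=\rho$. For every other interval, the numerator in (\ref{eq:cost}) is at least $c_a-c_{b+1}$, where $c_{T+1}=0$. Such an interval costs at least $\theta^{-1}\ln(c_a/c_{b+1})$ if $b<T$, and at least $c_a\ge1+\ln c_a$ if $b=T$. So if $[s,T]$ is a union of intervals that are not full, their total cost is at least $\theta^{-1}(1+\ln c_s)$.

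If no interval is full, taking $s=1$ gives a cost of at least $\theta^{-1}(2+\ln\rho)$. Otherwise let $[a,b]$ be the rightmost full interval. If $b=T$, it costs $\rho$. If $b<T$, then with $x=c_{b+1}$ the total cost is at least
\[
\theta^{-1}\Big(1+\ln x+\frac\rho x\Big)\ge\theta^{-1}(2+\ln\rho).
\]
Hence $F\ge\theta^{-1}\min\{\rho,2+\ln\rho\}$.

To remove the ties in the profile, replace $R_t$ by $(1-\eta)R_t+\eta\rho^{(T-t)/(T-1)}$, with $0<\eta<1$. The new profile is strictly decreasing, has span $\rho$, and is dominated by $c_1^T$. Apply Theorem~\ref{thm:tight}(b), let $\eta\to0$ using the continuity of $F$, and then let $T\to\infty$.
\end{proof}

At $\rho=1000$, the refinable bound of \cite{MF} is $7.91$. The worst case for general sources is $8.91$ over degraded channels and $18.78$ over arbitrary channels.

For two receivers, $G=\min\{\rho,2\}$. Normalizing to $R_2=1$ and comparing the six marked partitions gives
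\[
F=\min\Big\{\frac\rho{c_2},\ \frac\rho{c_1}+\frac1{c_2},\ 2-\frac{c_2}{c_1}\Big\}.
\]
All three terms decrease in $c_2$, so the maximum has $c_2=1$. The last two terms then balance at $c_1=1+\rho$, which gives the entry in Table~\ref{tab:summary}. That entry exceeds $2-1/\rho$ for every $\rho>1$. So (\ref{eq:MF}) can fail without refinability, already for two receivers and a degraded channel.

\subsection{Networks}

The bound $G$ survives the presence of relays, feedback and competing sources. Consider a discrete memoryless network in which each node chooses its inputs from its own sources and past outputs. There are finitely many mutually independent memoryless sources, each available at one node. Each source has its own distortion measure, destinations and targets, with positive rate-distortion values. The rate is the number of symbols of each source per network use. A scheme is separated if each source is compressed on its own, and a channel code for the network delivers the messages reliably to the destinations that reconstruct from them.

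\begin{theorem}
\label{thm:network}
Let $G^*$ be the largest value of $G$ among the profiles of the sources. If a rate $r$ is achievable in such a network, then every rate below $r/G^*$ is achievable by a separated scheme.
\end{theorem}

\begin{proof}
Fix a small $\epsilon>0$. By the rate-distortion converse, there is a joint code with $k/n\ge(1-\epsilon)r$ such that $I(\bS;\hat\bS_t)\ge(1-\epsilon)kR_t$ for every source and each of its destinations. Run this code $K$ times in succession. The runs form a memoryless channel, with source blocks as inputs and reconstruction blocks as outputs.

For each source, take a partition attaining (\ref{eq:G}), and assign $\lfloor KR_a/(R_bG^*)\rfloor$ runs to the interval $[a,b]$. These numbers sum to at most $K$, so the intervals of one source can use disjoint runs. Draw a codebook for each interval, and filler for the unused runs, with all entries independent and distributed as that source's block.

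After averaging over the codebooks and filler of the other sources, each destination sees the memoryless channel from $\bS$ to $\hat\bS_t$ induced by the original code. For $t\in[a,b]$, its mutual information is at least $(1-\epsilon)kR_b$. Joint typicality decoding therefore delivers $(1-2\epsilon)kKR_a/G^*$ bits to all destinations in $[a,b]$, with vanishing error probability as $K\to\infty$. This is enough to describe $(1-3\epsilon)kK/G^*$ source symbols at distortion arbitrarily close to $D_a$.

The random coding estimate holds for every fixed tuple of messages. Hence some choice of codebooks and filler is reliable both for uniform messages and for those produced by the source codes. Letting $\epsilon\to0$ completes the proof.
\end{proof}

The factor does not grow with the number of sources or nodes, and Theorem~\ref{thm:tight} shows that it cannot be lowered in general. When each source has one destination, $G^*=1$, which is the exact separation theorem of \cite{TCDS}.

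\subsection{Individual Distortion Measures}

The common distortion measure is needed in Theorem~\ref{thm:general}. Take construction (a) with $u_t=v_t=m$ for all $t$. Give receiver $t$ target $0$, with distortion $0$ on true claims of level $t$ and distortion $1$ otherwise. Each rate-distortion value is then $m$, so $\rho=1$, and uncoded transmission still achieves rate $1$. In the proof of Theorem~\ref{thm:tight} every interval is now a singleton, so $\rJ/\rD$ is at least $T-o(1)$ as $m\to\infty$.

In contrast, Lemma~\ref{lem:degraded} and the bound (\ref{eq:capacity}) hold with individual distortion measures. Their proofs never compare the targets of two receivers.

\section{Power Bound for the AWGN Broadcast Channel}
\label{sec:awgn}

Consider the complex AWGN broadcast channel with average power $P$ and noise powers $N_1\le\cdots\le N_T$, so that $C_t=\log(1+P/N_t)$. The additive bound of \cite{MF} compares the point $C_1^T$ with the capacity region. For a refinable source, these cumulative rates are enough to match any joint code. By Lemma~\ref{lem:degraded} they are enough for every source, which gives the following form of the result.

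\begin{cor}
\label{cor:awgn}
Let the source be finite-alphabet and memoryless, and put
\[
\beta=T-\sum_{t=1}^{T-1}\frac{N_t}{N_{t+1}}\le\min\Big\{T,\,1+\ln\frac{N_T}{N_1}\Big\}.
\]
If a rate $r$ is achievable with power $P$, then successive refinement followed by superposition coding achieves the same rate and distortions with power $\beta P$.
\end{cor}

\begin{proof}
The proof of Lemma~\ref{lem:degraded} uses only degradedness and $I(\bX;\bY_t)\le nC_t$, so $(C_t/r)_{t=1}^T$ is admissible. Put $N_0=0$. Superposition coding with power $P'$ supports nonincreasing cumulative rates $L_1^T\ge0$ per channel use if
\[
\sum_{t=1}^T(N_t-N_{t-1})(2^{L_t}-1)\le P'
\]
(see \cite[eq.~(22)]{TDS}, where the channel is real and the numbering is reversed). At $L_t=C_t$, the left side equals $\beta P$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:future}

For finite-alphabet memoryless sources with a common distortion measure, a bounded span is enough to bound the loss of separation for any number of receivers. Successive refinability affects only the size of the bound. Without it, the worst case is $\min\{\rho,2+\ln\rho\}$ over degraded channels and $\min_jj\rho^{1/j}$ over arbitrary ones. Time-sharing meets these guarantees, and no digital architecture has better ones.

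Our lower bounds use growing alphabets and a distortion measure designed for the purpose. They do not determine the loss for a particular source, for which the first bound in (\ref{eq:general}) may be much smaller than $G$. It would be useful to know how the worst case depends on the alphabet sizes. Another question is whether the leading term $\ln\rho$ persists when degradedness is relaxed to the less noisy or the more capable ordering.

\end{document}
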